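\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\C}{\mathbb{C}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\Hs}{\mathsf{H}}
\newcommand{\Zs}{\mathsf{Z}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fh}{\mathfrak{h}}
\newcommand{\fl}{\mathfrak{l}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fu}{\mathfrak{u}}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\Span}{span}
\DeclareMathOperator{\Lie}{Lie}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{infthm}[theorem]{Informal Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

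\title{Proto-Galois Groups from Hidden Symmetry:\\
The Optimal Degree Bound in Hrushovski's Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hrushovski's algorithm for the Galois group of a linear differential equation of order $n$ depends on a number $d(n)$. It is the least degree such that every algebraic subgroup of $\GL_n(\C)$ lies in a group that has the same unipotent elements and is defined by equations of at most that degree. The best previous estimate we know of is $d(n)\le(4n)^{3n^2}$. We prove that $d(n)=\max\{6,n-1\}$ for all $n\ge2$, and that degree $8$ suffices for reductive groups in every dimension. The proof studies the \emph{hidden symmetries} of a group, that is, the transformations preserving all its equivariant maps of low order. We show that from order $8$ on, these can enlarge the identity component of a reductive group only by a central torus. The argument uses published consequences of the classification of finite simple groups.
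\end{abstract}

\section{INTRODUCTION}

The Galois group of a linear differential equation $Y'=A(t)Y$ is an algebraic group $G\subseteq\GL_n(\C)$ that records the algebraic relations among the solutions. One would like to compute it by listing all relations up to some degree. However, no degree depending only on $n$ is enough. Already the group of $N$th roots of unity in $\GL_1(\C)$ satisfies no nonzero equation of degree less than $N$.

\citet{hrushovski} overcame this by first computing an approximation, now called a \emph{proto-Galois group}. This is an algebraic group containing $G$ and having no unipotent elements outside $G$. It differs from $G$ only by a torus and a finite group, which later steps of the algorithm remove. He showed that such an approximation can be defined in a degree bounded in terms of $n$. That degree determines which relations have to be computed, and several papers have worked to lower it \citep{feng,sun,amp}. The resulting bounds are all at least exponential.

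This leads to the question we answer:
\begin{quote}
\emph{What is the least degree in which every algebraic subgroup of $\GL_n(\C)$ has a proto-Galois group?}
\end{quote}

Our approach comes from the study of neural network training. \citet{galley} observed that a quadratic loss sees a symmetry group of the data only through its equivariant maps of low order. The loss is therefore invariant under the stabilizer $\Hs$ of all those maps, which can be continuous even when the original group is finite. They determine $\Hs$ by testing it against equivariant projections on a lifted feature space, and find orthogonal, unitary and symplectic factors.

We use the same kind of stabilizer as a candidate proto-Galois group. It has equations of low degree by construction, so the task is to show that it is not too large. The extra non-abelian factors, which can produce conservation laws in their setting, are exactly what we have to exclude.

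\subsection{Summary of Results}

Our first result shows that these factors disappear at an order that does not depend on the dimension or on the group.

\begin{infthm}[Section \ref{sec:reductive}]
The equivariant maps of order at most $8$ determine the identity component of a reductive group up to a central torus.
\end{infthm}

Unipotent radicals behave differently, and force the degree to grow with $n$. The growth is linear, and we determine it exactly.

\begin{infthm}[Section \ref{sec:general}]
The optimal degree bound for proto-Galois groups in $\GL_n(\C)$ is $\max\{6,n-1\}$, for every $n\ge2$.
\end{infthm}

\section{RELATED WORK}

We draw on three lines of research.

\paragraph{Degree Bounds for Hrushovski's Algorithm.}
\citet{feng} gave a detailed account of the algorithm and an explicit bound, which is a tower of exponentials. \citet{sun} obtained a triply exponential bound. \citet{amp} proved the bound $(4n)^{3n^2}$, with the refinements $6$ for $n=2$ and $360$ for $n=3$. As in their work, we treat the reductive and unipotent parts separately. Describing unipotent groups through the logarithm is also standard in this literature.

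\citet{amp} bound the degree, as a variety, of a special kind of proto-Galois group called a toric envelope. For that quantity exponential growth is unavoidable, since the group of monomial matrices has $n!$ components. The algorithm only needs the degrees of defining equations, and these can be much smaller. The monomial matrices, for instance, are defined by quadrics.

\paragraph{Larsen's Alternative.}
Larsen observed that a reductive subgroup of a classical group with the same fourth moment is, up to scalars and small exceptions, either finite or of finite index \citep{katz}. The reason is that its Lie algebra must be an ideal, and we reuse this argument. The finite groups were analyzed by \citet{gt05,gt08} and \citet{bnrt}. \citet{smz} used such results to test the universality of quantum gates. In these works the larger group is a given classical group in its natural representation. Here it is unknown, and may be disconnected, non-simple or exceptional, in any representation.

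\paragraph{Hidden Symmetry.}
The group $\Hs_d(G)$ below is a complex, higher-order version of the group $\Hs$ of \citet{galley}. Our Lemma \ref{lem:projector} is their projection argument. We apply it with $\End(V)$ as the lifted space, and then to tensor powers of a simple Lie algebra.

\section{BACKGROUND}

Throughout, $V=\C^n$ and $G\subseteq\GL(V)$ is a Zariski closed subgroup, with identity component $G^0$ and Lie algebra $\fg$. We call $G$ \emph{reductive} if $G^0$ is. This includes all finite groups. Every rational representation of a reductive group is completely reducible.

\subsection{Proto-Galois groups}

A subgroup of $\GL(V)$ is \emph{bounded by $d$} if it is the zero set in $\GL(V)$ of polynomials of degree at most $d$ in the matrix entries.

\begin{definition}
An algebraic group $H$ with $G\subseteq H\subseteq\GL(V)$ is a \emph{proto-Galois group} of $G$ if every unipotent element of $H$ lies in $G$. We write $d(n)$ for the least $d$ such that every algebraic subgroup of $\GL_n(\C)$ has a proto-Galois group bounded by $d$.
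\end{definition}

The definition in \citet{feng} asks that the common kernel of the characters of $H^0$ lie in $G^0$. The two definitions agree, because that kernel is the connected group generated by the unipotent elements of $H$.

In each degree there is a best candidate. Let $\Zs_d(G)$ be the zero set in $\GL(V)$ of all polynomials of degree at most $d$ that vanish on $G$.

\begin{prop}\label{prop:Z}
The set $\Zs_d(G)$ is an algebraic group. Moreover, $G$ has a proto-Galois group bounded by $d$ if and only if $\Zs_d(G)$ is one.
\end{prop}

See Appendix \ref{app:other} for the proof.

\subsection{Hidden symmetries}

\begin{definition}
The \emph{hidden symmetry group of order $d$} of $G$ is
\begin{equation}\label{eq:H}
\Hs_d(G)=\bigl\{h\in\GL(V)\ \big|\ h^{\otimes k}T=Th^{\otimes k}
\text{ for all }T\in\End_G(V^{\otimes k}),\ 1\le k\le d\bigr\}.
\end{equation}
\end{definition}

The conditions in \eqref{eq:H} have degree at most $d$ in $h$. Hence $\Hs_d(G)$ is bounded by $d$, and
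\[
G\subseteq\Zs_d(G)\subseteq\Hs_d(G).
\]

\begin{example}\label{ex:hidden}
If $G$ is finite and irreducible, then $\Hs_1(G)=\GL(V)$ by Schur's lemma. Thus non-abelian continuous hidden symmetry does occur at low order.

If $G$ is generated by $\diag(1,e^{2\pi i/N})$ and $d<N$, then $G$ and the diagonal torus have the same weight spaces in $V^{\otimes k}$ for $k\le d$. So $\Hs_d(G)$ contains that torus, and hidden tori can persist to any order.
\end{example}

\section{RESULTS}

We first treat reductive groups and then add the unipotent radical.

\subsection{The absence of hidden simple factors}\label{sec:reductive}

\begin{theorem}\label{thm:reductive}
Let $G\subseteq\GL_n(\C)$ be reductive. Assume that $d\ge8$, or that $d\ge6$ and $n\le8$. Then $\Hs_d(G)$ is reductive, and its Lie algebra $\fh$ satisfies
\[
[\fh,\fh]=[\fg,\fg].
\]
Consequently, $\Hs_d(G)$ is a proto-Galois group of $G$.
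\end{theorem}

We prove this in Appendix \ref{app:reductive}. The idea is to lift from $V$ to $\End(V)$. There $\fg$ is the image of an equivariant projection, so it is an ideal of $\fh$. On a simple ideal $\fs$ of $\fh$ outside $\fg$, the stabilizer of $\fs$ in $G$ acts through a finite group. All invariant tensors of low order of this finite group must then be invariant under $\fs$. This condition no longer involves $V$, and we rule it out for each type of simple Lie algebra.

\begin{remark}
For finite $G$, the theorem says that $\Hs_8(G)^0$ is a torus. By Example \ref{ex:hidden}, raising the order to a larger constant would not remove this torus.
\end{remark}

\subsection{The optimal bound for arbitrary groups}\label{sec:general}

\begin{theorem}\label{thm:main}
For every $n\ge2$,
\[
d(n)=\max\{6,\,n-1\}.
\]
\end{theorem}

The upper bound is proved in Appendix \ref{app:main}, and the lower bound in Section \ref{sec:examples}. For the upper bound we put $G$ in block triangular form and apply Theorem \ref{thm:reductive} to the block diagonal part. The unipotent radical is described by linear conditions on a matrix logarithm. Each diagonal block is inverted at most once in any term of that logarithm, and the last block is never inverted. Clearing denominators therefore gives equations of degree at most $n-1$.

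If only the semisimple part is wanted, a constant degree works for all groups.

\begin{cor}\label{cor:levi}
For every algebraic group $G\subseteq\GL_n(\C)$, the Lie algebras of $G$ and $\Zs_8(G)$ have a common Levi subalgebra. In particular, $G^0$ is solvable if and only if $\Zs_8(G)^0$ is solvable.
\end{cor}

The proof is in Appendix \ref{app:other}.

\section{EXAMPLES}\label{sec:examples}

Each of the two terms in Theorem \ref{thm:main} is forced by an explicit group.

\subsection{The icosahedral group}\label{sec:ico}

Let $\Gamma\subset\SL_2(\C)$ be the binary icosahedral group, let $n\ge2$, and put
\[
G=\{\diag(\lambda\gamma,I_{n-2})\mid\lambda\in\C^\times,\ \gamma\in\Gamma\}.
\]
Suppose that a polynomial $p$ of degree at most $5$ vanishes on $G$. Write $p(\diag(x,I_{n-2}))=\sum_{k\le5}p_k(x)$ with $p_k$ homogeneous of degree $k$. Varying $\lambda$ shows that each $p_k$ vanishes on $\Gamma$.

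The polynomial $p_k$ is a linear function of $x^{\otimes k}$. The $\SL_2$-constituents of $(\C^2)^{\otimes k}$ are among the modules $\Sym^j\C^2$ with $j\le5$. It is classical that these remain irreducible under $\Gamma$, and they have different dimensions. By the density theorem,
\[
\Span\{\gamma^{\otimes k}\mid\gamma\in\Gamma\}
=\Span\{x^{\otimes k}\mid x\in\SL_2(\C)\}.
\]
So every $p_k$ vanishes on $\SL_2(\C)$, and $\Zs_5(G)$ contains $\diag(\SL_2(\C),I_{n-2})$. The only unipotent element of $G$ is the identity. Proposition \ref{prop:Z} gives $d(n)\ge6$.

\subsection{A commutative unipotent group}\label{sec:uni}

Let $n\ge3$ and let $J$ be a nilpotent Jordan block of size $n$. The matrices
\[
u(a)=I+a_1J+\dots+a_{n-1}J^{n-1},\qquad a\in\C^{n-1},
\]
form a commutative unipotent group $U$. Let $q(a)$ be the coefficient of $J^{n-1}$ in $\log u(a)$. The logarithm is additive on $U$, so $G=\{u(a)\mid q(a)=0\}$ is a proper algebraic subgroup.

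The polynomial $q$ is the sum of $a_{n-1}$ and a polynomial in the other variables, so it is irreducible. It contains the monomial $a_1^{n-1}$ with coefficient $\pm1/(n-1)$. If $p$ vanishes on $G$, then $q$ divides $p(u(a))$. When $\deg p\le n-2$, this forces $p$ to vanish on all of $U$. Hence $U\subseteq\Zs_{n-2}(G)$, and $d(n)\ge n-1$.

\section{ILLUSTRATIVE APPLICATIONS}

\subsection{Linear differential equations}

Consider $Y'=AY$, where $A$ is an $n\times n$ matrix over $\C(t)$. Let $F$ be a fundamental matrix in a Picard--Vessiot field. The Galois group $G\subseteq\GL_n(\C)$ acts by $F\mapsto Fg$. Let $R_d$ be the space of polynomials $P$ of degree at most $d$ in $n^2$ variables, with coefficients in $\C(t)$, such that $P(F)=0$.

The following descent statement underlies the first step of Hrushovski's algorithm. We include a proof in Appendix \ref{app:other}.

\begin{prop}\label{prop:descent}
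We have $\Zs_d(G)=\{h\in\GL_n(\C)\mid P(Fh)=0\text{ for all }P\in R_d\}$.
\end{prop}

By Theorem \ref{thm:main}, the first step can therefore be run with the relations of degree at most $\max\{6,n-1\}$. For $n=3$, this replaces $360$ by $6$. No smaller degree works for all equations, since every linear algebraic group is a Galois group over $\C(t)$ \citep{tretkoff}.

For completely reducible systems of any size, degree $8$ is enough. For arbitrary systems, all solutions are Liouvillian exactly when $G^0$ is solvable \citep{vdps}. By Corollary \ref{cor:levi}, this property is determined by $R_8$.

\subsection{Finitely generated matrix groups}

Let $g_1,\dots,g_s\in\GL_n(\mathbb Q)$ generate a completely reducible group, with Zariski closure $G$. For $k\le8$, the space $\End_G(V^{\otimes k})$ is the solution space of the linear system $[g_i^{\otimes k},T]=0$. Differentiating \eqref{eq:H} gives a second linear system, whose solution space is $\fh=\Lie\Hs_8(G)$. By Theorem \ref{thm:reductive}, taking brackets yields $[\fg,\fg]$.

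The semisimple part of $\fg$ is thus computable in deterministic polynomial time. The systems have up to $n^{16}$ unknowns, so we do not propose this as a practical method.

\section{CONCLUSION}

We determined the optimal degree bound for proto-Galois groups. The value $6$ is forced by the icosahedral group, and the value $n-1$ by the logarithm on a unipotent group. The main step was to show that hidden symmetries of order $8$ contain no new simple factor.

The result has two limitations. The upper bound depends on the classification of finite simple groups, through the four facts quoted in Appendix \ref{app:reductive}. Also, it controls the degree of the relations in the entries of $F$ only. It does not bound the degrees in $t$ of their coefficients, or the cost of the later steps of the algorithm.

Two questions remain. The best constant for reductive groups of all dimensions is $6$, $7$ or $8$, and our proof needs more than $6$ only for factors $\mathfrak{so}_m$ with $m\ge9$. We also do not determine the least degree of equations for toric envelopes, which must have the form $TG$ for a torus $T$.

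\begin{thebibliography}{99}

\bibitem[Amzallag et~al.(2022)]{amp}
E.~Amzallag, A.~Minchenko and G.~Pogudin.
Degree bound for toric envelope of a linear algebraic group.
\emph{Math. Comp.} 91, 2022.

\bibitem[Bannai et~al.(2020)]{bnrt}
E.~Bannai, G.~Navarro, N.~Rizo and P.~H. Tiep.
Unitary $t$-groups.
\emph{J. Math. Soc. Japan} 72, 2020.

\bibitem[Cohen and Wales(1997)]{cw}
A.~M. Cohen and D.~B. Wales.
Finite subgroups of $F_4(\C)$ and $E_6(\C)$.
\emph{Proc. London Math. Soc.} 74, 1997.

\bibitem[Feng(2015)]{feng}
R.~Feng.
Hrushovski's algorithm for computing the Galois group of a linear differential equation.
\emph{Adv. in Appl. Math.} 65, 2015.

\bibitem[Galley et~al.(2026)]{galley}
J.~Galley, V.~Shahverdi and A.~Flinth.
Conservation laws from data symmetry in neural networks.
arXiv:2606.10913, 2026.

\bibitem[Griess and Ryba(1999)]{gr}
R.~L. Griess and A.~J.~E. Ryba.
Finite simple groups which projectively embed in an exceptional Lie group are classified!
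\emph{Bull. Amer. Math. Soc.} 36, 1999.

\bibitem[Guralnick and Tiep(2005)]{gt05}
R.~M. Guralnick and P.~H. Tiep.
Decompositions of small tensor powers and Larsen's conjecture.
\emph{Represent. Theory} 9, 2005.

\bibitem[Guralnick and Tiep(2008)]{gt08}
R.~M. Guralnick and P.~H. Tiep.
Symmetric powers and a problem of Koll\'ar and Larsen.
\emph{Invent. Math.} 174, 2008.

\bibitem[Hrushovski(2002)]{hrushovski}
E.~Hrushovski.
Computing the Galois group of a linear differential equation.
\emph{Banach Center Publ.} 58, 2002.

\bibitem[Katz(2004)]{katz}
N.~M. Katz.
Larsen's alternative, moments, and the monodromy of Lefschetz pencils.
In \emph{Contributions to Automorphic Forms, Geometry, and Number Theory}. Johns Hopkins University Press, 2004.

\bibitem[Mostow(1956)]{mostow}
G.~D. Mostow.
Fully reducible subgroups of algebraic groups.
\emph{Amer. J. Math.} 78, 1956.

\bibitem[Sawicki et~al.(2022)]{smz}
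A.~Sawicki, L.~Mattioli and Z.~Zimbor\'as.
Universality verification for a set of quantum gates.
\emph{Phys. Rev. A} 105, 2022.

\bibitem[Sun(2019)]{sun}
M.~Sun.
A new bound on Hrushovski's algorithm for computing the Galois group of a linear differential equation.
\emph{Comm. Algebra} 47, 2019.

\bibitem[Tretkoff and Tretkoff(1979)]{tretkoff}
C.~Tretkoff and M.~Tretkoff.
Solution of the inverse problem of differential Galois theory in the classical case.
\emph{Amer. J. Math.} 101, 1979.

\bibitem[van der Put and Singer(2003)]{vdps}
M.~van der Put and M.~F. Singer.
\emph{Galois Theory of Linear Differential Equations}. Springer, 2003.

\end{thebibliography}

\appendix

\section{PROOF OF THEOREM \ref{thm:reductive}}\label{app:reductive}

Most of the work is to show that a finite group of automorphisms of a simple Lie algebra has an additional invariant tensor of low order. We use the following published results, stated only in the cases we need.

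\begin{enumerate}
\item[(F1)] If $m\ge3$ and $\Gamma\subset\GL_m(\C)$ is finite, then $\End_\Gamma((\C^m)^{\otimes4})$ is strictly larger than $\End_{\GL_m}((\C^m)^{\otimes4})$. In other words, there are no unitary $4$-groups in dimension at least $3$ \citep{bnrt}.

\item[(F2)] If $m\ge9$ and $\Gamma\subset\mathrm O_m(\C)$ is finite, then $\End_\Gamma((\C^m)^{\otimes4})$ is strictly larger than $\End_{\mathrm O_m}((\C^m)^{\otimes4})$ \citep[Theorem 1.4]{gt05}.

\item[(F3)] If $m\ge4$, then no finite subgroup of $\GL_m(\C)$ is irreducible on $\Sym^6\C^m$ \citep[Theorem 1.1]{gt08}.

\item[(F4)] Let $S$ be a finite non-abelian simple group. Suppose that a finite central extension of $S$ embeds in the simply connected complex group $X$.
\begin{itemize}
\item If $X=F_4$, then $11$ does not divide $|\Aut S|$.
\item If $X=E_6$, then $13\cdot17$ does not divide $|\Aut S|$.
\item If $X=E_8$, then neither $23$ nor $13\cdot31$ divides $|\Aut S|$.
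\end{itemize}
This is read off from the finite lists of such groups $S$ in \citet{gr}. See also \citet{cw} for $F_4$ and $E_6$.
\end{enumerate}

We begin with the projection argument.

\begin{lemma}\label{lem:projector}
Let two groups $\Gamma$ and $K$ act on a finite-dimensional space $W$, preserving the same nondegenerate bilinear form. Assume that $W$ is completely reducible under $\Gamma$, and that every $\Gamma$-invariant element of $W\otimes W$ is $K$-invariant. Then every $\Gamma$-submodule of $W$ is $K$-stable.
\end{lemma}

\begin{proof}
The form identifies $W\otimes W$ with $\End(W)$, compatibly with both actions. A $\Gamma$-submodule is the image of a $\Gamma$-equivariant projection. By assumption this projection commutes with $K$, so its image is $K$-stable.
\end{proof}

For the next two lemmas, let $\fs$ be a complex simple Lie algebra, let $K=\Aut(\fs)^0$, and let $\Gamma\subset\Aut(\fs)$ be finite. We say that $\Gamma$ \emph{mimics $K$ to order $k$} if, for $1\le j\le k$, every $\Gamma$-invariant element of $\fs^{\otimes j}$ is $K$-invariant. Since $\Aut(\fs)$ is reductive, the same then holds in every $\Aut(\fs)$-module that is a quotient of one of these tensor powers.

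The Killing form allows us to apply Lemma \ref{lem:projector} to $W=\fs^{\otimes j}$. Thus, if $\Gamma$ mimics $K$ to order $2j$, then every $\Gamma$-submodule of $\fs^{\otimes j}$ is $K$-stable. We first use this for a standard type of reduction to almost simple groups.

\begin{lemma}\label{lem:almostsimple}
If $\Gamma$ mimics $K$ to order $4$, then $\Gamma$ has a non-abelian simple normal subgroup $S\subseteq K$, and $\Gamma$ embeds in $\Aut S$.
\end{lemma}

\begin{proof}
We claim that a $K$-stable semisimple unital associative subalgebra $A\subseteq\End(\fs)$ is either $\C$ or $\End(\fs)$.

The connected group $K$ fixes the central idempotents of $A$ and is irreducible on $\fs$. So $A$ is simple, and we can write $\fs=M\otimes M'$ with $A=\End(M)\otimes1$. All derivations of $A$ are inner. Hence, for $x\in\fs$,
\[
\operatorname{ad}x=a(x)\otimes1+1\otimes b(x)
\]
with unique traceless $a(x)$ and $b(x)$. The maps $a$ and $b$ are irreducible representations of $\fs$. If both had dimension greater than one, then $\End(M)$ and $\End(M')$ would each contain the trivial and the adjoint module. This would give
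\[
\dim\End_\fs(M\otimes M')=\dim\Hom_\fs(\End M,\End M')\ge2,
\]
contradicting the irreducibility of $\fs$. The claim follows.

By Lemma \ref{lem:projector}, all $\Gamma$-submodules of $\fs$ and of $\End(\fs)\cong\fs^{\otimes2}$ are $K$-stable. In particular $\Gamma\ne1$. Let $N$ be a minimal normal subgroup of $\Gamma$. Its linear span is a semisimple subalgebra of $\End(\fs)$ that is $\Gamma$-stable, hence $K$-stable. The only scalar automorphism of $\fs$ is the identity, so the claim gives $\Span N=\End(\fs)$.

Thus $N$ is non-abelian, and $N=S_1\times\dots\times S_r$ with non-abelian simple factors permuted by $\Gamma$. The semisimple algebras $A_i=\Span S_i$ commute with each other and generate $\End(\fs)$. Each therefore has center $\C$ and is a full matrix algebra of size at least two.

The Lie algebra $\bigoplus_i[A_i,A_i]$ is $\Gamma$-stable, hence $K$-stable. Being connected, $K$ preserves each of its simple ideals, and so preserves each $A_i$. The claim now gives $A_i=\End(\fs)$ for all $i$, which forces $r=1$.

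Put $S=N$. Its centralizer in $\Gamma$ consists of scalars and is trivial, so $\Gamma$ embeds in $\Aut S$. Finally, $S\subseteq K$ because $\Aut(\fs)/K$ is solvable.
\end{proof}

\begin{lemma}\label{lem:finite}
The group $\Gamma$ does not mimic $K$ to order $8$. If $\fs$ is not isomorphic to $\mathfrak{so}_m$ with $m\ge9$, then $\Gamma$ does not mimic $K$ to order $6$.
\end{lemma}

\begin{proof}
Suppose that $\Gamma$ mimics $K$ to order $6$. Let $\theta$ be the highest root, and let $W_j\subseteq\fs^{\otimes j}$ be the unique irreducible $K$-submodule of highest weight $j\theta$. It is stable under $\Aut(\fs)$. Lemma \ref{lem:projector} shows that
\begin{equation}\label{eq:irr}
W_j\text{ is irreducible under }\Gamma\text{ for }j\le3.
\end{equation}
Since $\mathfrak{so}_5\cong\mathfrak{sp}_4$ and $\mathfrak{so}_6\cong\mathfrak{sl}_4$, the following cases cover all simple Lie algebras.

\medskip\noindent
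\emph{Case 1: $\fs=\mathfrak{sl}_2$.}
Here $\Gamma$ is cyclic, dihedral, $A_4$, $S_4$ or $A_5$. None of these has an irreducible representation of dimension $\dim W_3=7$. This contradicts \eqref{eq:irr}.

\medskip\noindent
\emph{Case 2: $\fs=\mathfrak{sl}_m$ with $m\ge3$.}
Let $\varepsilon$ be the nontrivial character of $\Aut(\fs)/K$. This quotient has order two and is generated by $x\mapsto-x^\top$. The map
\[
x\otimes y\longmapsto xy+yx-\tfrac2m\operatorname{tr}(xy)I
\]
is a nonzero, hence surjective, homomorphism of $\Aut(\fs)$-modules $\fs^{\otimes2}\to\fs\otimes\varepsilon$. So $\fs^{\otimes j}\otimes\varepsilon$ is a quotient of $\fs^{\otimes(j+1)}$ for $j\ge1$.

Put $\Gamma^+=\Gamma\cap K$. A $\Gamma^+$-invariant tensor is the sum of a $\Gamma$-invariant tensor and a tensor on which $\Gamma$ acts by $\varepsilon$. It follows that every $\Gamma^+$-invariant element of $\fs^{\otimes j}$ with $j\le4$ is $K$-invariant. Now
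\[
\End((\C^m)^{\otimes4})\cong(\C\oplus\fs)^{\otimes4}.
\]
Thus the finite preimage of $\Gamma^+$ in $\SL_m(\C)$ has the same commutant on $(\C^m)^{\otimes4}$ as $\GL_m(\C)$. This contradicts (F1).

\medskip\noindent
\emph{Case 3: $\fs=\mathfrak{sp}_m$ with $m\ge4$ even.}
Here $\Aut(\fs)=\mathrm{Sp}_m(\C)/\{\pm I\}$ and $W_3=\Sym^6\C^m$. By \eqref{eq:irr}, the finite preimage of $\Gamma$ in $\mathrm{Sp}_m(\C)$ contradicts (F3).

\medskip\noindent
\emph{Case 4: $\fs$ is $\mathfrak{so}_7$, $\mathfrak{so}_8$ or exceptional.}
Take $S$ from Lemma \ref{lem:almostsimple}. The dimension of an irreducible representation of a finite group divides its order. By \eqref{eq:irr}, both $\dim W_2$ and $\dim W_3$ therefore divide $|\Aut S|$.

The preimage of $S$ in the simply connected cover of $K$ is a finite central extension of $S$. The inclusions of simply connected groups
\[
G_2\subset\mathrm{Spin}_7\subset\mathrm{Spin}_8\subset F_4\subset E_6,
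\qquad E_7\subset E_8
\]
embed this extension in the group $X$ of the table below. The dimensions are given by Weyl's formula.
\begin{center}
\begin{tabular}{cclc}
\toprule
Type of $\fs$ & $j$ & $\dim W_j$ & $X$\\
\midrule
$G_2$ & 2 & $77=7\cdot\mathbf{11}$ & $F_4$\\
$B_3$ & 3 & $825=3\cdot5^2\cdot\mathbf{11}$ & $F_4$\\
$D_4$ & 3 & $1925=5^2\cdot7\cdot\mathbf{11}$ & $F_4$\\
$F_4$ & 3 & $12376=2^3\cdot7\cdot\mathbf{13}\cdot\mathbf{17}$ & $E_6$\\
$E_6$ & 3 & $43758=2\cdot3^2\cdot11\cdot\mathbf{13}\cdot\mathbf{17}$ & $E_6$\\
$E_7$ & 3 & $238602=2\cdot3\cdot7\cdot13\cdot19\cdot\mathbf{23}$ & $E_8$\\
$E_8$ & 3 & $1763125=5^4\cdot7\cdot\mathbf{13}\cdot\mathbf{31}$ & $E_8$\\
\bottomrule
\end{tabular}
\end{center}
In each row, the bold factors contradict (F4).

\medskip\noindent
\emph{Case 5: $\fs=\mathfrak{so}_m$ with $m\ge9$.}
In this case we assume that $\Gamma$ mimics $K$ to order $8$. We have $\Aut(\fs)=\mathrm O_m(\C)/\{\pm I\}$. Let $\widetilde\Gamma$ be the finite preimage of $\Gamma$ in $\mathrm O_m(\C)$.

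Matrix multiplication $\fs^{\otimes2}\to\End(\C^m)$ is surjective, because commutators span the skew-symmetric matrices and squares span the symmetric ones. Hence $\End((\C^m)^{\otimes4})$ is a quotient of $\fs^{\otimes8}$, and all its $\widetilde\Gamma$-invariants are $\mathrm{SO}_m$-invariant.

Since $8<m$, the first fundamental theorem for the orthogonal group shows that $\mathrm{SO}_m$ and $\mathrm O_m$ have the same invariants in $(\C^m)^{\otimes8}\cong\End((\C^m)^{\otimes4})$. This contradicts (F2).
\end{proof}

It remains to produce such a finite group from a hidden simple factor.

\begin{proof}[Proof of Theorem \ref{thm:reductive}]
Write $H=\Hs_d(G)$. Decompose $V$ into irreducible $G$-modules. The corresponding projections commute with $H$, so each summand is an irreducible $H$-module. Thus $H$ has a faithful completely reducible representation and is reductive.

Let $E=\End(V)$, with the conjugation action and the trace form. Since $\End(V^{\otimes j})=E^{\otimes j}$, definition \eqref{eq:H} says that
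\begin{equation}\label{eq:lift}
(E^{\otimes j})^G=(E^{\otimes j})^H,\qquad 1\le j\le d.
\end{equation}
By Lemma \ref{lem:projector}, the $G$-submodule $\fg\subseteq E$ is $H$-stable. So $\fg$ is an ideal of $\fh$.

Suppose that some simple ideal $\fs$ of $[\fh,\fh]$ is not contained in $\fg$. Then $[\fg,\fs]\subseteq\fg\cap\fs=0$, so $G^0$ acts trivially on $\fs$. The group $G$ permutes the simple ideals of $[\fh,\fh]$. Let $G_1\supseteq G^0$ be the stabilizer of $\fs$. Its image $\Gamma$ in $\Aut(\fs)$ is finite.

Let $\tau\in\fs^{\otimes j}$ be $\Gamma$-invariant, where $1\le j\le d$. The finite sum
\[
\widehat\tau=\sum_{gG_1\in G/G_1}g\cdot\tau\ \in E^{\otimes j}
\]
is $G$-invariant. By \eqref{eq:lift}, it is annihilated by $\fh$, and in particular by $\fs$. For $g\notin G_1$, the ideal $g\cdot\fs$ commutes with $\fs$, so $\fs$ annihilates $g\cdot\tau$. Hence $\fs$ annihilates the remaining term $\tau$.

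We have shown that $\Gamma$ mimics $\Aut(\fs)^0$ to order $d$. If $d\ge8$, this contradicts Lemma \ref{lem:finite}. If $n\le8$, then $\fs$ is not $\mathfrak{so}_m$ with $m\ge9$, since the smallest faithful representation of that algebra has dimension $m$. In that case $d\ge6$ already contradicts the lemma.

Therefore $[\fh,\fh]\subseteq\fg\subseteq\fh$. As $[\fh,\fh]$ is semisimple, it equals $[\fg,\fg]$. Every unipotent element of the reductive group $H$ lies in the connected subgroup with Lie algebra $[\fh,\fh]$, and hence in $G$.
\end{proof}

\section{PROOF OF THEOREM \ref{thm:main}}\label{app:main}

Sections \ref{sec:ico} and \ref{sec:uni} give the lower bound. For the upper bound, put $d=\max\{6,n-1\}$ and let $G\subseteq\GL_n(\C)$ be any algebraic group. We show that $\Zs_d(G)$ is a proto-Galois group of $G$. Note that $d\ge8$ when $n\ge9$, so $d$ always satisfies the hypothesis of Theorem \ref{thm:reductive}.

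\begin{proof}
By \citet{mostow}, we have $G=L\ltimes U$, where $L$ is reductive and $U$ is the unipotent radical. With $\fu=\Lie U$, we have $U=\exp\fu$.

Taking successive spaces of $U$-fixed vectors gives a $G$-stable flag in $V$, on whose quotients $U$ acts trivially. Choose $L$-stable complements in this flag. We obtain a decomposition
\[
V=V_1\oplus\dots\oplus V_r,\qquad n_i=\dim V_i\ge1,
\]
in which $L$ is block diagonal and $U$ is block upper unitriangular. For a matrix $x$ with blocks $x_{ij}$, let $\pi(x)=\diag(x_{11},\dots,x_{rr})$. If $g=lu$ with $l\in L$ and $u\in U$, then $\pi(g)=l$ and $\pi(g)^{-1}g=u$.

Put $\Delta(x)=\prod_{i<r}\det x_{ii}$. Every element of $G$ satisfies
\begin{align}
x_{ij}&=0 &&\text{for } i>j,\label{eq:one}\\
[\pi(x)^{\otimes k},T]&=0 &&\text{for } T\in\End_L(V^{\otimes k}),\ 1\le k\le d,\label{eq:two}\\
\Delta(x)\,\varphi\bigl(\log(\pi(x)^{-1}x)\bigr)&=0
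&&\text{for } \varphi\in\End(V)^*\text{ with }\varphi|_\fu=0.\label{eq:three}
\end{align}
Equations \eqref{eq:one} and \eqref{eq:two} have degree at most $d$.

We claim that, on invertible block upper triangular matrices, the left side of \eqref{eq:three} is a polynomial of degree at most $n-1$. The matrix $y=\pi(x)^{-1}x-I$ is strictly block upper triangular, so $\log(I+y)$ is a linear combination of $y,\dots,y^{r-1}$. The $(i,j)$ block of $y^k$ is
\[
\sum_{i=i_0<i_1<\dots<i_k=j}
\bigl(x_{i_0i_0}^{-1}x_{i_0i_1}\bigr)\cdots
\bigl(x_{i_{k-1}i_{k-1}}^{-1}x_{i_{k-1}i_k}\bigr).
\]
In each product, the inverted blocks have distinct indices, all smaller than $r$. By Cramer's rule, $\det(x_{aa})\,x_{aa}^{-1}x_{ab}$ has polynomial entries that are homogeneous of degree $n_a$. Each unused factor $\det x_{aa}$ of $\Delta$ also has degree $n_a$. So the entries of $\Delta(x)y^k$ are homogeneous polynomials of degree
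\[
n_1+\dots+n_{r-1}=n-n_r\le n-1.
\]
This proves the claim. It follows that every element of $\Zs_d(G)$ satisfies \eqref{eq:one}, \eqref{eq:two} and \eqref{eq:three}.

Now let $h\in\Zs_d(G)$ be unipotent. By \eqref{eq:one}, it is block upper triangular, so $\pi(h)$ is unipotent and $\Delta(h)\ne0$. By \eqref{eq:two}, we have $\pi(h)\in\Hs_d(L)$, and Theorem \ref{thm:reductive} gives $\pi(h)\in L$. By \eqref{eq:three}, we have $\log(\pi(h)^{-1}h)\in\fu$, so $\pi(h)^{-1}h\in U$. Hence $h\in LU=G$.
\end{proof}

\section{REMAINING PROOFS}\label{app:other}

\begin{proof}[Proof of Proposition \ref{prop:Z}]
Consider the representation $\rho(h)=\bigoplus_{k=0}^dh^{\otimes k}$. The polynomials of degree at most $d$ in $h$ are exactly the linear functions of $\rho(h)$. Therefore
\[
\Zs_d(G)=\{h\in\GL(V)\mid\rho(h)\in\Span\rho(G)\}.
\]
The span is a finite-dimensional unital algebra of matrices, so it contains the inverse of each invertible matrix in it. Thus $\Zs_d(G)$ is a group, and it is bounded by $d$.

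Any group that contains $G$ and is bounded by $d$ contains $\Zs_d(G)$. If such a group has no unipotent elements outside $G$, then neither does $\Zs_d(G)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:levi}]
Use the notation of Appendix \ref{app:main}, and put $H=\Zs_8(G)$ and $\fl=\Lie L$. The elements of $H$ satisfy \eqref{eq:one}, as well as the equations \eqref{eq:two} for $1\le k\le8$. So $\pi$ is a homomorphism on $H$ with unipotent kernel, and
\[
L\subseteq\pi(H)\subseteq\Hs_8(L).
\]
By Theorem \ref{thm:reductive}, $\Lie\pi(H)$ is the direct sum of $[\fl,\fl]$ and a central subalgebra. The preimage of that central subalgebra is a solvable ideal of $\Lie H$, complementary to $[\fl,\fl]$. Thus $[\fl,\fl]$ is a Levi subalgebra of $\Lie H$. It is also one of $\fg=\fl\ltimes\fu$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:descent}]
Let $\mathcal K$ be the Picard--Vessiot field. Let $\mathcal J$ be the space of polynomials over $\mathcal K$, of degree at most $d$, that vanish at $Fg$ for all $g\in G$.

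Substitute $X=FY$ and expand the coefficients in a $\C$-basis of $\mathcal K$. This identifies $\mathcal J$ with the $\mathcal K$-span of the complex polynomials of degree at most $d$ that vanish on $G$. Hence, for $h\in\GL_n(\C)$, all elements of $\mathcal J$ vanish at $Fh$ if and only if $h\in\Zs_d(G)$.

It remains to show that $R_d$ spans $\mathcal J$ over $\mathcal K$. Applying the Galois group to a relation $P(F)=0$ gives $R_d\subseteq\mathcal J$. Conversely, the Galois group permutes the matrices $Fg$, so its action on coefficients preserves $\mathcal J$. The reduced echelon basis of $\mathcal J$, for a fixed ordering of the monomials, is unique and is therefore fixed by this action. Its coefficients lie in the fixed field $\C(t)$, so this basis is contained in $R_d$.
\end{proof}

\end{document}
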